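# SHARP CONDITIONS FOR HARMLESS NORMALIZATION IN A TWO-WAY SEMILINEAR MODEL WITH INDEPENDENT INTENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Microarray data are normalized once and then analyzed as if the normalization curves had been known. We determine when this can be justified for all analyses at once, using the total variation distance between normalized and ideally normalized data. There are $n$ arrays and $J$ genes. The intensities are i.i.d. from a known law and independent of the expression signal and errors, the array leverages are bounded away from one, and the curves lie in an arbitrary uniformly bounded class. With Gaussian errors, the oracle estimator of all gene effects can be reproduced asymptotically if and only if the class has metric entropy $o(\epsilon^{-2})$, whatever the number of arrays. For a convex class with estimation rate $\rho_J$, the smallest distance has exact order $\min(1,\sqrt J\rho_J^2)$. For the whole data table it has exact order $\min(1,\sqrt{nJ}\rho_J^2)$. One procedure attains the latter order for unknown, spot-specific, possibly heavy-tailed errors, provided their log-densities have bounded curvature and most residuals are bounded. Conditioning on the intensities changes the answer. For direct comparisons with Gaussian errors, uniform intensities and periodic Sobolev curves of smoothness $\alpha>1/2$, the oracle estimator can be reproduced conditionally if and only if $J^{1/(2\alpha)}\ll n\ll J^{\alpha-1/2}$.

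*Key words and phrases:* Cross-fitting, deficiency, metric entropy, microarray, normalization, self calibration, semiparametric statistics.

## 1. Introduction

Expression measurements carry systematic errors that depend on spot intensity and differ from array to array. These errors are usually removed by fitting a curve to each array (Yang, Dudoit, Luu and Speed (2001)). The corrected values are then used for testing, clustering and classification, often by analysts who never see the raw data. Blocker and Meng (2013) gave this as a leading example when they called for a statistical theory of preprocessing.

Huang and Zhang (2005) studied normalization in the two-way semilinear model (TW-SLM), in which $n$ curves and $J$ gene effects are estimated from the same data. They showed that several pivots based on least squares have their usual limits. For curves of smoothness $\alpha>1/2$, their theory applies when $J=o(n^{2\alpha+1})$. They also bounded the mean square difference between normalized data and the ideal data that knowledge of the gene effects would give. Huang, Wang and Zhang (2005) allowed fixed $n$, and Fan, Peng and Huang (2005) treated a related model with replication within arrays.

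These results concern particular statistics. They leave open when normalization can be made harmless for *every* later analysis, and when no method can make it so. Huang and Zhang pointed out that additional arrays help in estimating gene effects but bring additional curves, so that the theory of Bickel, Klaassen, Ritov and Wellner (1993) does not apply. They also asked about robust methods, unequal variances and correlated genes.

We answer the first question for independent intensities. Our criterion is the deficiency of Le Cam (1964): the smallest total variation distance, over all normalization methods, between the output and what known curves would have produced. When this distance is small, every coverage probability, false discovery rate, power and misclassification rate is nearly unchanged. For curves of smoothness $\alpha$, and under the conditions of Section 4, the distance vanishes exactly in the following cases.

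| Quantity to be reproduced | Necessary and sufficient condition |
|---|---|
| All estimated gene effects | $\alpha>1/2$, for any $n$ |
| The whole $n\times J$ table | $n\ll J^{(2\alpha-1)/(2\alpha+1)}$ |
| All estimated gene effects, given the intensities | $J^{1/(2\alpha)}\ll n\ll J^{\alpha-1/2}$ |

The first two lines are special cases of finite-sample bounds for every uniformly bounded class of curves. The upper bound for the table allows heavy tails, gene-specific variances and, by mixing, correlated genes. The third line quantifies the two opposing effects of $n$.

The first line says that the curves must be estimable at rate $o(J^{-1/4})$. This is the familiar sufficient condition for ignoring a nuisance function in inference about finitely many parameters (Chernozhukov et al. (2018)). In that setting it is not necessary (Newey and Robins (2018)), unless the estimator is denied knowledge of the structure of the class (Balakrishnan, Kennedy and Wasserman (2023)). Here it is necessary for each class separately. Smoothness $1/2$ is also the boundary for equivalence of regression and white noise (Brown and Low (1996), Brown and Zhang (1998)), but there the curve is the parameter of interest and no nuisance is removed.

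## 2. The Two-Way Semilinear Model and the Cost of Normalization

Write the observations as
$$
y_{ij}=f_i(x_{ij})+u_{ij},\qquad i\le n,\quad j\le J. \tag{2.1}
$$
Here $x_{ij}$ is the intensity of gene $j$ on array $i$, $f_i$ is the normalization curve, and $u_{ij}$ is the ideally normalized value. Let $X,Y,U$ be the corresponding $n\times J$ arrays. Array $i$ has a deterministic covariate $z_i\in\mathbb R^d$. Put
$$
Z=(z_1,\dots,z_n)',\qquad \Sigma=Z'Z,\qquad h_{ik}=z_i'\Sigma^{-1}z_k .
$$

**Condition A.** *The $x_{ij}$ are i.i.d. with a known law $\mu$ on a measurable space, and $X$ is independent of $U$. Each $f_i$ belongs to a known class $\mathcal F$ of functions with $\int f\,d\mu=0$ and $|f|\le b$. The matrix $\Sigma$ is invertible, and $\max_i h_{ii}\le h^*<1$.*

Centering the curves only moves an array constant into $U$. The leverage condition holds in the direct comparison design $z_i=1$ for every $n\ge2$. The variable $x_{ij}$ may include the position of the spot.

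We use two families of laws for $U$. The family $\mathcal P_G$ is the Gaussian TW-SLM,
$$
u_{ij}=a_i+z_i'\beta_j+\varepsilon_{ij},\qquad \sum_j\beta_j=0, \tag{2.2}
$$
with i.i.d. $N(0,1)$ errors and no bound on $a_i$ or $\beta_j$.

For $M\ge9$, the family $\mathcal P_M$ consists of all laws under which the $u_{ij}$ are independent, have positive $C^2$ densities $p_{ij}$ with
$$
|(\log p_{ij})''|\le M, \tag{2.3}
$$
and satisfy, for some constants $m_i$,
$$
\frac1J\sum_{j=1}^J P\Big\{\Big|u_{ij}-\sum_{k=1}^n h_{ik}u_{kj}-m_i\Big|>M\Big\}\le\frac18,\qquad i\le n. \tag{2.4}
$$
Condition (2.3) holds, for a suitable $M$, for normal, logistic, Student and Cauchy errors with arbitrary locations and with scales bounded below. Condition (2.4) asks that the linear model fit most genes roughly. It permits a fixed fraction of arbitrarily large residuals. By Chebyshev's inequality, $\mathcal P_G\subset\mathcal P_M$.

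Let $\mathbf e=(1,\dots,1)'$ and $\Pi=I_J-\mathbf e\mathbf e'/J$. The ideal table and the oracle least squares estimator are
$$
\widetilde U=U\Pi,\qquad \widetilde{\boldsymbol\beta}=\widetilde U'Z\Sigma^{-1}.
$$
Write $\mathrm{TV}(S,T)=\sup_B|P(S\in B)-P(T\in B)|$ and $\boldsymbol f=(f_1,\dots,f_n)$. Define
$$
\delta_{\rm gene}=\inf_T\sup_{P\in\mathcal P_G,\ \boldsymbol f\in\mathcal F^n}\mathrm{TV}(T,\widetilde{\boldsymbol\beta}),\qquad
\delta_{\rm data}=\inf_T\sup_{P\in\mathcal P_M,\ \boldsymbol f\in\mathcal F^n}\mathrm{TV}(T,\widetilde U). \tag{2.5}
$$
The infima are over all statistics $T=T(X,Y)$, including randomized ones. If $T$ achieves distance $\delta$, substituting it for the ideal quantity changes the risk of any procedure by at most $\delta$, for any loss with values in $[0,1]$.

In (2.5) the analyst receives $T$ but not $X$. We write $\delta_{\rm gene}(X)$ for the first quantity in (2.5) computed conditionally on $X$. This is the appropriate measure when the later analysis may also use the intensities.

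Throughout, $\|\cdot\|_\mu$ is the $L_2(\mu)$ norm, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Unless stated otherwise, constants depend only on $(b,d,h^*,M)$.

## 3. Cross-Fitted Normalization in the TW-SLM

The following procedure can be combined with any curve estimator.

*Step 1.* Split the genes into two fixed sets $I_1$ and $I_2$. Form a training copy $\check Y=Y+W$, where $W$ has independent $N(0,1)$ entries and is independent of the data.

*Step 2.* For $s=1,2$, compute estimates $\widehat f_i^{(s)}$ from $\{(x_{kj},\check y_{kj}):k\le n,\ j\notin I_s\}$. They are required to be bounded by $b$ and to have $\mu$-mean zero.

*Step 3.* Report
$$
\widehat u_{ij}=y_{ij}-\widehat f_i^{(s)}(x_{ij}),\qquad j\in I_s. \tag{3.1}
$$

The artificial noise is used only to fit the curves. It leaves part of the original error random after the training data are fixed, as in the randomized inference of Tian and Taylor (2018). Exchanging the roles of two subsamples is the device of Schick (1986).

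**Example 1. A robust estimator for an arbitrary class.** Take $|I_1|=\lfloor J/2\rfloor$, and remove the gene effects by forming
$$
w_{ij}=(1-h_{ii})^{-1}\Big(\check y_{ij}-\sum_k h_{ik}\check y_{kj}\Big).
$$
Choose $\lfloor J/4\rfloor$ disjoint pairs $(j,j')$ of genes outside $I_s$. Let $\widehat f_i^{(s)}$ minimize
$$
L(g)=\sum_{(j,j')}\log\cosh\{w_{ij}-w_{ij'}-g(x_{ij})+g(x_{ij'})\} \tag{3.2}
$$
over a finite net of $\mathcal F$, specified in Proposition 2. This estimator serves to prove the upper bounds, and we make no claim about its computational cost.

## 4. Sharp Bounds for the Cost of Normalization

Proofs are given in the Appendix.

### 4.1. Arbitrary classes of normalization curves

Let $N(\epsilon)$ be the smallest number of $L_2(\mu)$ balls of radius $\epsilon$, centered in $\mathcal F$, that cover $\mathcal F$. The local entropy $H(\epsilon)$ is the supremum of $\log|\mathcal S|$ over finite sets $\mathcal S\subset\mathcal F$ that lie in one such ball and whose members are more than $\epsilon/4$ apart. Put
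$$
\rho(t)=\sup\{\epsilon>0:H(\epsilon)\ge t\epsilon^2\ge1\},\qquad \rho_J=\rho(5J), \tag{4.1}
$$
with $\sup\emptyset=0$. This is the usual entropy rate for estimating one curve from $J$ spots with known true values (Birgé (1983), Yang and Barron (1999)).

**Theorem 1.** *Suppose Condition A holds. There are positive constants $c,c_0,C,J_0$ such that, for all $n$ and all $J\ge J_0$,*
$$
c\min\{1,\sqrt J\rho_J^2\}\le\delta_{\rm gene}\le C\sqrt J\{\rho^2(c_0J)+J^{-1}\}, \tag{4.2}
$$
$$
c\min\{1,\sqrt{nJ}\rho_J^2\}\le\delta_{\rm data}\le C\sqrt{nJ}\{\rho^2(c_0J)+J^{-1}\}. \tag{4.3}
$$
*Both upper bounds are attained by (3.1) with the estimator of Example 1.*

**Corollary 1.** *Suppose Condition A holds with $\mathcal F$, $\mu$ and the constants fixed. Let $J\to\infty$, with $n=n_J$ arbitrary. Then $\delta_{\rm gene}\to0$ if and only if*
$$
\epsilon^2\log N(\epsilon)\to0\qquad\text{as }\epsilon\to0. \tag{4.4}
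$$

**Corollary 2.** *In the setting of Corollary 1, suppose $\mathcal F$ is convex and has at least two elements. Then*
$$
\delta_{\rm gene}\asymp\min\{1,\sqrt J\rho_J^2\},\qquad \delta_{\rm data}\asymp\min\{1,\sqrt{nJ}\rho_J^2\}.
$$
*If also $\log N(\epsilon)\asymp\epsilon^{-1/\alpha}$, then $\rho_J\asymp J^{-\alpha/(2\alpha+1)}$. In that case $\delta_{\rm gene}\to0$ if and only if $\alpha>1/2$, and $\delta_{\rm data}\to0$ if and only if $n=o(J^{(2\alpha-1)/(2\alpha+1)})$.*

Thus two arrays suffice to reproduce the joint law of all estimated gene effects under (4.4), and no number of arrays suffices without it. For the whole table and uniform intensities on $[0,1]$, the condition is $n=o(J^{1/3})$ for Lipschitz curves and $n=o(J^{3/5})$ for curves with two bounded derivatives. For a finite-dimensional class it is $n=o(J)$.

**Remark 1.** One procedure attains (4.3) throughout $\mathcal P_M$, so the bound passes to mixtures. Let $U=\Theta+\varepsilon$, where $\Theta$ is a random table with arbitrary dependence and $(\Theta,\varepsilon)$ is independent of $X$. Suppose the conditional law of $U$ given $\Theta$ lies in $\mathcal P_M$ with probability at least $1-\gamma$. Then the distance between $(\Theta,\widehat U\Pi)$ and $(\Theta,\widetilde U)$ is at most $\gamma$ plus the upper bound in (4.3). Robust tests, variance shrinkage and clustering of correlated genes therefore keep, up to this error, the error probabilities they have on ideal data.

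### 4.2. Conditioning on the intensities

Let $\mu$ be uniform on $[0,1]$. For $\alpha>1/2$, consider the periodic Sobolev ball
$$
\mathcal F_\alpha=\Big\{\sqrt2\sum_{k\ge1}(\theta_{k1}\cos2\pi kx+\theta_{k2}\sin2\pi kx):\ \sum_{k\ge1}k^{2\alpha}(\theta_{k1}^2+\theta_{k2}^2)\le1\Big\}.
$$
Set
$$
K=\lfloor(nJ)^{1/(2\alpha+1)}\rfloor,\qquad \Delta=\Big(\frac Kn+\frac{K^2}{J}\Big)^{1/2}. \tag{4.5}
$$

**Theorem 2.** *Suppose Condition A holds with $z_i=1$, $n=n_J\ge2$, uniform $\mu$, and $\mathcal F=\mathcal F_\alpha$ for a fixed $\alpha>1/2$. As $J\to\infty$, the ratio $\delta_{\rm gene}(X)/\min(1,\Delta)$ and its reciprocal are bounded in probability. In particular, $\delta_{\rm gene}(X)\to0$ in probability if and only if*
$$
J^{1/(2\alpha)}\ll n\ll J^{\alpha-1/2}. \tag{4.6}
$$
*The upper bound is attained by the semiparametric least squares estimator of Huang and Zhang (2005), with trigonometric polynomials of degree $K$.*

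The range (4.6) is nonempty exactly when $\alpha>1$. The optimal degree $K$ is the one that would be used if all $nJ$ spots belonged to a single curve, so each curve is undersmoothed.

For fixed $n$, $\delta_{\rm gene}$ tends to zero while $\delta_{\rm gene}(X)$ does not, although $X$ is ancillary. The reason is that the normalization error lies mainly in a small subspace determined by $X$. It is easily detected when that subspace is known, and is undetectable otherwise. Brown (1990) found a different effect of an ancillary design, on admissibility in linear regression.

### 4.3. An inequality for arbitrary curve estimators

The upper bounds in Theorem 1 follow from the next result, which places no complexity or stability restriction on the estimators.

**Theorem 3.** *Suppose Condition A holds. Let $\widehat U$ be given by (3.1), with any estimators allowed in Step 2, and put*
$$
\eta^4=\max_{i,s}E\|\widehat f_i^{(s)}-f_i\|_\mu^4 .
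$$

(i) *If the $u_{ij}$ are independent and satisfy (2.3), then $\mathrm{TV}(\widehat U,U)\le C\sqrt{nJ}\,\eta^2$.*

(ii) *Under (2.2), $\mathrm{TV}(Z'\widehat U,Z'U)\le C\sqrt J\,\eta^2$.*

The bounds are quadratic in $\eta$ because a centered error, evaluated at independent intensities, changes the law of the data only at second order.

**Remark 2.** For fixed $n$, part (i) does not need independence between arrays. It suffices that the columns of $X$ be i.i.d., with every coordinate having law $\mu$. One applies Proposition 1 below to the columns, and the constant then depends on $n$.

## 5. Concluding Remarks

Under Condition A, the cost of self calibration is governed by the difficulty of estimating a single curve from known standards. For convex classes, the cost is the squared estimation rate multiplied by the square root of the number of values released. In the setting of Theorem 2, an analyst who also sees the intensities needs more smoothness, and the number of arrays must be neither too small nor too large.

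Our assumption on the intensities is stronger than the pairwise independence and exchangeability used by Huang and Zhang (2005). It excludes intensities that depend on the gene effects, and error variances that depend on intensity. Those cases are not resolved here, and we have not identified the leading constants. A large deficiency also does not mean that every analysis fails. The proof of Theorem 1 exhibits one that does: a confidence ball around a linear shrinkage estimator loses average coverage, however the data are normalized.

## Appendix. Proofs

We begin with a perturbation inequality. Its proof uses the second moment method for mixtures (Ingster and Suslina (2003)); see Han and Niles-Weed (2024) for related bounds for exchangeable mixtures. The feature needed here is that the two halves of the perturbation may depend on each other arbitrarily.

**Proposition 1.** *Let $\xi_a\in\mathbb R^q$, $a\in A_1\cup A_2$, be independent, where $A_1$ and $A_2$ are disjoint finite sets. Suppose their densities are positive and $C^2$, with $\|\nabla^2\log p_a\|\le M$. Let $R=(R_a)$ and two $\sigma$-fields $\mathcal G_1,\mathcal G_2$ be jointly independent of $\xi$, with $\|R_a\|\le B$. Suppose the $R_a$, $a\in A_s$, are independent given $\mathcal G_s$. Put*
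$$
t_a=\|E(R_a|\mathcal G_s)\|+E(\|R_a\|^2|\mathcal G_s)\quad(a\in A_s),\qquad V_s=\sum_{a\in A_s}t_a^2 .
$$
*Then $\mathrm{TV}(\xi+R,\xi)\le C(E\sqrt{V_1}+E\sqrt{V_2})$, where $C$ depends only on $(q,M,B)$.*

**Proof.** Fix $a$, and write $S=\nabla\log p_a$ and $L_r(u)=p_a(u-r)/p_a(u)$. Taylor's theorem gives
$$
|\log L_r+r'S|\le M\|r\|^2/2 .
$$
Since $EL_r(\xi_a)=1$, we get $E\exp\{-r'S(\xi_a)\}\le\exp(M\|r\|^2/2)$ for every $r$. Hence each exponential moment of $\|S(\xi_a)\|$ is bounded in terms of $q$ and $M$. Using $|e^x-1-x|\le x^2e^{|x|}$, we obtain, for $\|r\|\le B$,
$$
\|L_r-1\|_{L_2(p_a)}\le C\|r\|,\qquad \|L_r-1+r'S\|_{L_2(p_a)}\le C\|r\|^2. \tag{A.1}
$$

Let $k_a(r,\bar r)=\langle L_r-1,L_{\bar r}-1\rangle_{L_2(p_a)}$, so that $\langle L_r,L_{\bar r}\rangle_{L_2(p_a)}=1+k_a(r,\bar r)$. Let bars denote an independent copy of $(R,\mathcal G_1,\mathcal G_2)$, and abbreviate $k_a=k_a(R_a,\bar R_a)$. By the second bound in (A.1), $E(L_{R_a}|\mathcal G_s)-1$ has norm at most $Ct_a$. Thus $|E(k_a|\mathcal G_s,\bar{\mathcal G}_s)|\le Ct_a\bar t_a$. The first bound gives $E(k_a^2|\mathcal G_s,\bar{\mathcal G}_s)\le Ct_a\bar t_a$. Conditional independence now yields
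$$
E\Big\{\prod_{a\in A_s}(1+k_a)^2\Big|\mathcal G_s,\bar{\mathcal G}_s\Big\}\le\exp\Big(C\sum_{a\in A_s}t_a\bar t_a\Big)\le\exp\big(C\sqrt{V_s\bar V_s}\big). \tag{A.2}
$$

On $\{V_s>1\}\in\mathcal G_s$, replace the $R_a$, $a\in A_s$, by zero. This preserves the hypotheses and changes the law of $\xi+R$ by at most $E\sqrt{V_s}$. We may therefore assume $V_s\le1$. The chi-square divergence of $\xi+R$ from $\xi$ then satisfies, by the Cauchy–Schwarz inequality and (A.2),
$$
1+\chi^2=E\prod_a(1+k_a)\le\prod_{s=1}^2\Big\{E\prod_{a\in A_s}(1+k_a)^2\Big\}^{1/2}\le1+C\max_s\big(E\sqrt{V_s}\big)^2 .
$$
Since $\mathrm{TV}\le\sqrt{\chi^2}/2$, the proof is complete.

**Proof of Theorem 3.** Condition on $\check U=U+W$. The $u_{ij}$ remain independent, and their log-densities have second derivatives bounded by $M+1$. They remain independent of $X$, whose law is unchanged.

Put $r_i^{(s)}=f_i-\widehat f_i^{(s)}$ and $R_{ij}=r_i^{(s)}(x_{ij})$ for $j\in I_s$. Then $\widehat U=U+R$, and $R$ is now a function of $X$. Let $\mathcal G_s$ be generated by the intensities of genes outside $I_s$. Given $\mathcal G_s$, the $R_{ij}$ with $j\in I_s$ are independent, centered and bounded by $2b$, with variances $\|r_i^{(s)}\|_\mu^2$.

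(i) Apply Proposition 1 with $q=1$ and $V_s\le J\sum_i\|r_i^{(s)}\|_\mu^4$. Integrating over $\check U$ and using Jensen's inequality gives the result.

(ii) Let $A_i=\Sigma^{-1/2}z_i$, so that $\|A_i\|\le1$ and $\sum_i\|A_i\|^2=d$. Given $\check U$, the vectors $\sum_iA_iu_{ij}$ are independent and normal with covariance $I_d/2$. They are perturbed by $R_j=\sum_iA_iR_{ij}$, and for $j\in I_s$,
$$
E(\|R_j\|^2|\mathcal G_s)=v_s\equiv\sum_i\|A_i\|^2\|r_i^{(s)}\|_\mu^2\le4b^2d .
$$
By Bennett's inequality, each coordinate of $R_j$ exceeds $t$ in absolute value with conditional probability at most $2\{ev_s/(2bt)\}^{t/(2b)}$. Taking $t=4b$ and $B=4b\sqrt d$ gives $P(\|R_j\|>B|\mathcal G_s)\le Cv_s^2$.

Replace $R_j$ by $R_j1\{\|R_j\|\le B\}$. The probability that any vector changes is at most
$$
\sum_sE\min(1,CJv_s^2)\le C\sqrt J\sum_sEv_s .
$$
By the Cauchy–Schwarz inequality, the conditional mean of a truncated vector has norm at most $Cv_s^{3/2}\le Cv_s$. Proposition 1 therefore applies with $V_s\le CJv_s^2$. After integration over $\check U$, $Ev_s\le d\eta^2$, and (ii) follows.

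The next proposition uses the local entropy argument of Birgé (1983).

**Proposition 2.** *Suppose Condition A holds, $P\in\mathcal P_M$ and $J\ge32$. For a sufficiently small constant $c_0\le1$, put $\eta_0=\rho(c_0J)+(c_0J)^{-1/2}$. Let $\mathcal N$ be a maximal subset of $\mathcal F$ whose members are more than $\eta_0$ apart. Then $\mathcal N$ is finite, and the minimizer of (3.2) over $\mathcal N$ satisfies $E\|\widehat f_i^{(s)}-f_i\|_\mu^4\le C\eta_0^4$.*

**Proof.** We have $w_{ij}=f_i(x_{ij})+e_j$, where
$$
(1-h_{ii})e_j=\Big(u_{ij}-\sum_kh_{ik}u_{kj}\Big)+\Big(W_{ij}-\sum_kh_{ik}W_{kj}\Big)-\sum_{k\ne i}h_{ik}f_k(x_{kj}).
$$
The $e_j$ are independent of each other and of the intensities on array $i$. The last two terms together have mean zero and variance at most $1+b^2$. By (2.4) and Chebyshev's inequality, there is a constant $M_1$ with
$$
\sum_jP\{|e_j-m_i/(1-h_{ii})|>M_1\}\le3J/16 .
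$$
Consequently,
$$
\sum_{(j,j')}P\{|e_j-e_{j'}|\le2M_1\}\ge\lfloor J/4\rfloor-3J/16\ge J/32. \tag{A.3}
$$

For $g\in\mathcal F$, the variable $(f_i-g)(x_{ij})-(f_i-g)(x_{ij'})$ is centered, bounded by $4b$ and independent of $e_j-e_{j'}$. Its variance is $2\|g-f_i\|_\mu^2$. The function $\log\cosh$ is 1-Lipschitz, and its second derivative is continuous with values in $(0,1]$. Taylor's theorem and (A.3) give
$$
c_1J\|g-f_i\|_\mu^2\le E\{L(g)-L(f_i)\}\le J\|g-f_i\|_\mu^2 .
$$

Choose $g_0\in\mathcal N$ within $\eta_0$ of $f_i$. Suppose $r=\|g-f_i\|_\mu\ge C_1\eta_0$, with $C_1$ large. Then $L(g)-L(g_0)$ is a sum of independent terms bounded by $4b$, with mean at least $c_1Jr^2/2$ and variance at most $2Jr^2$. Bernstein's inequality yields
$$
P\{L(g)\le L(g_0)\}\le\exp(-c_2Jr^2), \tag{A.4}
$$
where $c_2$ does not depend on $c_0$.

For $\epsilon\ge\eta_0$, (4.1) gives $H(\epsilon)<c_0J\epsilon^2$. A ball in $\mathcal F$ of radius $\epsilon$ is covered by $e^{H(\epsilon)}$ balls of radius $\epsilon/4$, and a ball of radius $\eta_0/4$ contains at most one point of $\mathcal N$. Therefore
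$$
\log\#\{g\in\mathcal N:\|g-f_i\|_\mu\le4^k\eta_0\}\le\sum_{l=0}^kH(4^l\eta_0)\le2c_0J16^k\eta_0^2 .
$$
In particular, $\mathcal N$ is finite. Take $c_0\le c_2/64$. For $4^{k-1}\ge C_1$, (A.4) and a union bound give
$$
P\{4^{k-1}\eta_0<\|\widehat f_i^{(s)}-f_i\|_\mu\le4^k\eta_0\}\le\exp(-2c_0J16^k\eta_0^2)\le\exp(-2\cdot16^k).
$$
Summing over $k$ proves the proposition.

All our lower bounds come from the following reduction, which shows that a successful normalization must contain an accurate and nearly unbiased estimate of the systematic error.

Let $A$ be an $m\times n$ matrix with orthonormal rows. Let $\mathbb H$ be the space of $m\times J$ matrices with zero row sums, with the Hilbert–Schmidt inner product. Take $\Gamma$ standard normal in $\mathbb H$ and set
$$
U=A'\Gamma+\varepsilon,\qquad F=(f_i(x_{ij})),\qquad G=AF\Pi. \tag{A.5}
$$
Here $\varepsilon$ has i.i.d. $N(0,1)$ entries, and $\Gamma,\varepsilon,X$ are independent. The intensities may be random or fixed. Write $\omega(t)=P\{N(0,1)\le t\}-1/2$.

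**Proposition 3.** *Fix $\boldsymbol f$. Suppose an $\mathbb H$-valued statistic $T$ satisfies $\mathrm{TV}\{(\Gamma,T),(\Gamma,AU\Pi)\}\le\delta$ under (A.5). Put $\widehat G=AY\Pi-T$. For every fixed subspace $V\subseteq\mathbb H$ of dimension $l\ge1$, with projection $P_V$, and every fixed unit vector $v\in\mathbb H$,*
$$
E\min\Big\{1,\frac{\|P_V(\widehat G-G)\|_2^2}{\sqrt l}\Big\}\le C\delta,\qquad
\Big|E\,\omega\Big(\frac{\langle v,\widehat G-G\rangle}{\sqrt2}\Big)\Big|\le\delta, \tag{A.6}
$$
*where $C$ is an absolute constant.*

**Proof.** The matrix
$$
\zeta=\sqrt2(\Gamma-AU\Pi/2)=(\Gamma-A\varepsilon\Pi)/\sqrt2
$$
is standard normal in $\mathbb H$ and uncorrelated with $U$. It is therefore independent of $R=(\widehat G-G)/\sqrt2$. Since $\sqrt2(\Gamma-T/2)=\zeta+R$, we have $\mathrm{TV}(\zeta+R,\zeta)\le\delta$. The half-space $\{\langle v,\cdot\rangle>0\}$ gives the second bound.

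For the first bound, use the set $\{\|P_V\cdot\|_2^2\le l\}$. Given $R$, the variable $\|P_V(\zeta+R)\|_2^2$ is distributed as $\chi^2_{l+2\nu}$, where $\nu$ is Poisson with mean $\lambda/2$ and $\lambda=\|P_VR\|_2^2$. For integers $0\le k\le\sqrt l$, Stirling's formula gives
$$
P(\chi^2_{l+2k}\le l)-P(\chi^2_{l+2k+2}\le l)=\frac{e^{-l/2}(l/2)^{l/2+k}}{(l/2+k)!}\ge\frac c{\sqrt l}.
$$
Thus adding $R$ reduces the conditional probability of the set by at least
$$
cE\min(1,\nu/\sqrt l)\ge c\big(1-Ee^{-\nu/\sqrt l}\big)\ge c'\min(1,\lambda/\sqrt l).
$$
Averaging over $R$ completes the proof.

**Proof of Theorem 1.** The upper bounds follow from Theorem 3 and Proposition 2, because $\widetilde U$ and $\widetilde{\boldsymbol\beta}$ are functions of $U$ and $Z'U$, respectively.

For the lower bounds, fix a statistic with worst-case distance $\delta$ in (2.5).

For (4.2), take $m=d$ and $A=\Sigma^{-1/2}Z'$. Given $\Gamma$, the law of $U$ in (A.5) belongs to $\mathcal P_G$, and $AU\Pi=\Sigma^{1/2}\widetilde{\boldsymbol\beta}'$. Hence Proposition 3 applies to a linear transform of the statistic.

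For (4.3), take $m=\min(n,J)$ and let $A$ consist of the first $m$ rows of $I_n$. The standard bound for the norm of a Gaussian matrix gives $P(\|\Gamma\|>3\sqrt J)\le e^{-J/2}$. If $\|\Gamma\|\le3\sqrt J$, the residuals in (2.4), with $m_i=0$, have average conditional second moment at most $10$. Since $10/M^2<1/8$, the conditional law of $U$ belongs to $\mathcal P_M$. Hence Proposition 3 applies with $\delta+e^{-J/2}$ in place of $\delta$.

Let $\epsilon$ satisfy $H(\epsilon)\ge5J\epsilon^2\ge1$; if there is no such $\epsilon$, there is nothing to prove. Choose a finite set $\mathcal S\subset\mathcal F$ within $\epsilon$ of some $g\in\mathcal F$, with members more than $\epsilon/4$ apart and $\log|\mathcal S|\ge5J\epsilon^2$. Draw the $f_i$ independently and uniformly from $\mathcal S$. Write $\boldsymbol x_i=(x_{i1},\dots,x_{iJ})'$. Let $f_i^*$ be a further draw from the posterior of $f_i$ given $(\boldsymbol x_i,f_i(\boldsymbol x_i)+\varepsilon_i)$, independently over $i$. The vectors
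$$
D_i=\Pi(f_i-f_i^*)(\boldsymbol x_i)
$$
are i.i.d. and symmetric. We claim that, for $J\ge J_0$,
$$
E\|D_i\|^2\ge cJ\epsilon^2,\qquad E\|D_i\|^4\le C(J\epsilon^2)^2. \tag{A.7}
$$

Fix $j$, and let $f_i^{**}$ be a posterior draw based on the other $J-1$ spots. Their mutual information with $f_i$ is at most $J\epsilon^2/2$, and $|\mathcal S|\ge3$. Fano's inequality gives
$$
P(f_i^{**}\ne f_i)\ge1-\frac1{10}-\frac{\log2}{\log3}>\frac14 .
$$
Since $x_{ij}$ is independent of $(f_i,f_i^{**})$, it follows that $E(f_i-f_i^{**})^2(x_{ij})\ge\epsilon^2/64$.

One more observation can reduce this quantity only by a constant factor. Indeed, let $t\in[-b,b]$ have prior $\pi$, observe $t+N(0,1)$, and draw $t^*$ from the posterior. Let $\varphi$ be the standard normal density. The marginal density $p$ of the observation is at most $(2\pi)^{-1/2}$. Hence the density of $(t,t^*)$ relative to the product of two priors is
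$$
\int\frac{\varphi(y-t)\varphi(y-t^*)}{p(y)}\,dy\ge2^{-1/2}e^{-b^2}.
$$
Applying this conditionally on $\boldsymbol x_i$ and the other responses gives $E(f_i-f_i^*)^2(x_{ij})\ge c\epsilon^2$.

Each of $f_i-g$ and $f_i^*-g$ is centered, has norm at most $\epsilon$, and is independent of $\boldsymbol x_i$. Therefore multiplication by $\Pi$ removes at most $4\epsilon^2$ from the expected sum of squares. This proves the first part of (A.7). The same facts give
$$
E\|D_i\|^4\le16\{(J\epsilon^2)^2+4b^2J\epsilon^2\},
$$
and the second part follows from $J\epsilon^2\ge1/5$.

Define $G^*$ as in (A.5) with $\boldsymbol f^*$ in place of $\boldsymbol f$, and let $A_i$ be the columns of $A$. Then $G-G^*=\sum_iA_iD_i'$ and $\sum_i\|A_i\|^2=m$. By independence and symmetry,
$$
E\|G-G^*\|_2^2=mE\|D_1\|^2,\qquad E\|G-G^*\|_2^4\le3m^2E\|D_1\|^4 .
$$
The Paley–Zygmund inequality and (A.7) show that $\|G-G^*\|_2^2\ge cmJ\epsilon^2$ with probability at least $c$.

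The pairs $(\widehat G,G)$ and $(\widehat G,G^*)$ have the same law. The triangle inequality therefore gives
$$
E\min\Big\{1,\frac{\|\widehat G-G\|_2^2}{\sqrt{m(J-1)}}\Big\}\ge c\min(1,\sqrt{mJ}\,\epsilon^2).
$$
Compare this with (A.6), taken with $V=\mathbb H$ and averaged over $\boldsymbol f$. Taking the supremum over $\epsilon$ proves (4.2).

For (4.3), recall that $J\epsilon^2\ge1/5$. The right side of the last display is then at least $c/(5\sqrt J)$, which absorbs $e^{-J/2}$ for $J\ge J_0$. Also, when $m=J<n$, that right side is already at least $c/5$. This proves (4.3).

**Proof of Corollaries 1 and 2.** The definitions give
$$
H(\epsilon)\le\log N(\epsilon/8),\qquad \log N(\epsilon/4)\le\log N(\epsilon)+H(\epsilon). \tag{A.8}
$$
Under (4.4), $\rho(t)\to0$ and $t\rho^4(t)\le\sup_{\epsilon\le\rho(t)}\epsilon^2H(\epsilon)\to0$. Thus $\delta_{\rm gene}\to0$ by (4.2).

Suppose (4.4) fails. If $H(\epsilon)=\infty$ for some $\epsilon$, then $\rho_J\ge\epsilon$ for all large $J$. Otherwise $N$ is finite, and iteration of (A.8) shows that $\epsilon^2H(\epsilon)$ cannot tend to zero. Choose $\epsilon_k\to0$ with $\epsilon_k^2H(\epsilon_k)\ge\kappa>0$, and set $J_k=\lfloor\kappa/(5\epsilon_k^4)\rfloor$. Then $\rho_{J_k}\ge\epsilon_k$ for large $k$. In either case the lower bound in (4.2) does not tend to zero. This proves Corollary 1.

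If $\mathcal F$ is convex, shrinking a separated set toward the center of its ball shows that $H$ is nonincreasing. Hence $\rho(t')\ge(t/t')^{1/2}\rho(t)$ for $t'>t$, and so $\rho(c_0J)\le C\rho_J$. Four equally spaced points on a segment give $H(\epsilon)\ge\log4$ for small $\epsilon$, so $\rho_J^2\ge1/(5J)$ for large $J$. The bounds in Theorem 1 therefore match.

Finally, (A.8) and monotonicity give $(l+1)H(\epsilon)\ge\log N(\epsilon/4)-\log N(4^l\epsilon)$. If $\log N(\epsilon)\asymp\epsilon^{-1/\alpha}$, a large fixed $l$ yields $H(\epsilon)\asymp\epsilon^{-1/\alpha}$. The remaining assertions follow from (4.1).

We need two published inequalities for Theorem 2. First, let $S$ be a sum of independent positive semidefinite $p\times p$ matrices, each of norm at most $L$, with $ES=JI_p$. The matrix Chernoff bounds (Tropp (2015, Theorem 5.1.1)) give
$$
E\|S\|\le2J+L\log p,\qquad P\{\lambda_{\min}(S)\le J/2\}\le pe^{-J/(8L)}. \tag{A.9}
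$$
Second, let $B_a$ be fixed $p\times q$ matrices and let $g_a$ be i.i.d. $N(0,1)$. The Gaussian norm bound of Bandeira, Boedihardjo and van Handel (2023), applied to the symmetric dilation, gives
$$
E\Big\|\sum_ag_aB_a\Big\|\le C\{\sigma+\nu\log^{3/2}(p+q)\}. \tag{A.10}
$$
Here $C$ is absolute, $\sigma^2=\max(\|\sum_aB_aB_a'\|,\|\sum_aB_a'B_a\|)$, and $\nu^2=\sup_{\|D\|_2=1}\sum_a\langle B_a,D\rangle^2$.

**Proof of Theorem 2.** Let $\psi_k(x)\in\mathbb R^{2k}$ list $\sqrt2\cos2\pi rx$ and $\sqrt2\sin2\pi rx$ for $1\le r\le k$. Under $\mu$, this vector has mean zero, covariance $I_{2k}$ and squared norm $2k$. Let $\Psi_{ik}$ be the $J\times2k$ matrix with rows $\psi_k(x_{ij})'$.

*Upper bound.* Constants in this part may depend on $\alpha$. We may assume $\Delta\le1$, so that $K\le\sqrt J$ and $\log n=O(\log J)$.

Let $Q_i$ be the projection onto the columns of $(\mathbf e,\Psi_{iK})$, and put $S=n^{-1}\sum_i\Pi Q_i\Pi$. Exchangeability gives $E\Pi Q_i\Pi=2K\Pi/(J-1)$, as in Proposition 1 of Huang and Zhang (2005). Hence
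$$
E\|S\|_2^2\le2K/n+4K^2/(J-1)\le C\Delta^2 .
$$

When $\|S\|_2\le1/2$, the least squares estimator satisfies, conditionally on $X$ and on the space $\mathbf e^\perp$,
$$
\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\sim N\{(I-S)^{-1}\boldsymbol r,\ (I-S)^{-1}\},\qquad
\boldsymbol r=n^{-1/2}\sum_i(I-Q_i)f_i(\boldsymbol x_i).
$$
The oracle error $\sqrt n(\widetilde{\boldsymbol\beta}-\boldsymbol\beta)$ is standard normal on this space. Pinsker's inequality bounds the conditional distance by $C(\|S\|_2+\|\boldsymbol r\|)$. This bound is trivial when $\|S\|_2>1/2$. It remains to prove that $\sup_{\boldsymbol f}\|\boldsymbol r\|=O_P(\Delta)$.

Put $t_k=\max_i\|\Psi_{ik}\|$ and $s_k=\|(\Psi_{1k},\dots,\Psi_{nk})\|$. Applying (A.9) to the block diagonal matrix with blocks $\Psi_{ik}'\Psi_{ik}$ gives
$$
Et_k^2\le2J+2k\log(2nk).
$$
The matrix defining $s_k$ is a sum of $nJ$ independent centered matrices, one for each spot, with disjoint supports. Symmetrize with Gaussian multipliers and apply (A.10) given $X$. Here $\sigma^2=\max(2nk,t_k^2)$ and $\nu^2=2k$, so
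$$
Es_k\le C\{\sqrt{J+nk}+\sqrt k\log^{3/2}(J+2nk)\}.
$$
Let $\sum^*$ denote summation over $k=2K,4K,8K,\dots$. Since $\alpha>1/2$ and $K\le\sqrt J$, these bounds imply
$$
{\sum}^*k^{-\alpha}s_k=O_P(K^{-\alpha}\sqrt{J+nK}),\quad {\sum}^*k^{-\alpha}t_k=O_P(K^{-\alpha}\sqrt J),\quad s_K=O_P(\sqrt{J+nK}). \tag{A.11}
$$

By (A.9), with probability tending to one, the Gram matrices of all the $(\mathbf e,\Psi_{iK})$ have smallest eigenvalue at least $J/2$. On this event, every unit vector $v\perp\mathbf e$ satisfies $\sum_i\|Q_iv\|^2\le2s_K^2/J$.

The matrix $I-Q_i$ removes all frequencies up to $K$. The coefficients of $f_i$ at frequencies in $(k/2,k]$ have norm at most $(k/2)^{-\alpha}$. By the Cauchy–Schwarz inequality over $i$,
$$
|v'\boldsymbol r|\le{\sum}^*(k/2)^{-\alpha}\Big\{\sum_i\|\Psi_{ik}'(I-Q_i)v\|^2\Big\}^{1/2}
\le{\sum}^*(k/2)^{-\alpha}\big(s_k+t_ks_K\sqrt{2/J}\big).
$$
This holds simultaneously for all such $v$ and all $\boldsymbol f$, and $\boldsymbol r\perp\mathbf e$. Since $K^{-2\alpha}(J+nK)\asymp\Delta^2$, the upper bound follows from (A.11).

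*Lower bound.* We show that the two inequalities in (A.6) conflict, in the spirit of the bias–variance bounds of Derumigny and Schmidt-Hieber (2023). Constants in this part are absolute.

Fix $\lambda\ge1$. Let $\tau\le1/(2\lambda)$ be a positive number, chosen below to depend only on $\lambda$. Set
$$
k=\min\{K,\lceil n/\tau^2\rceil,\lfloor\sqrt J\rfloor\},\qquad l=\min(2nk,J-1),\qquad \Delta_0=k/\sqrt l .
$$
For large $J$,
$$
\tau^2k\ge1,\qquad k\ge\lambda,\qquad \tau\Delta_0\le1,\qquad \Delta_0\ge\tfrac12\min(1,\Delta).
$$
Write $\Psi_i=\Psi_{ik}$. We have $E\|\Psi_i\|^2\le J+E\|\Psi_i'\Psi_i-JI\|_2\le J+2k\sqrt J\le3J$. Thus, with probability at least $1-3/\lambda$,
$$
\sum_i\|\Psi_i\|^2\le\lambda nJ. \tag{A.12}
$$
Fix any $X$ satisfying (A.12), and any statistic with conditional worst-case distance $\delta$. We use Proposition 3 with $A=n^{-1/2}(1,\dots,1)$, identifying $\mathbb H$ with $\mathbf e^\perp$.

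Choose an $l$-dimensional subspace $V\subseteq\mathbf e^\perp$ containing the columns of every $\Pi\Psi_i$. Draw $v$ uniformly from its unit sphere. Let $f_i$ have Fourier coefficient vector
$$
\tau\sqrt{\frac k{nJ}}\ \frac{\Psi_i'v}{\|\Psi_i'v\|},
$$
with $0/0=0$. Since $k^{2\alpha+1}\le nJ$, every $f_i$ belongs to $\mathcal F_\alpha$. By (A.12),
$$
\|G\|^2\le\|F\|_2^2\le\lambda\tau^2k. \tag{A.13}
$$
Expectations below include the draw of $v$.

These curves produce a systematic error in the direction $v$:
$$
B\equiv\langle v,G\rangle=\frac{\tau\sqrt k}{n\sqrt J}\sum_i\|\Psi_i'v\|\ge0 .
$$
We have $E\|\Psi_i'v\|^2=\|\Pi\Psi_i\|_2^2/l$ and $E\|\Psi_i'v\|^4\le3(E\|\Psi_i'v\|^2)^2$. Hölder's inequality gives $E\|\Psi_i'v\|\ge\|\Pi\Psi_i\|_2/\sqrt{3l}$. Moreover,
$$
2kJ-\|\Psi_i\|^2\le\|\Pi\Psi_i\|_2^2\le2kJ .
$$
Together with (A.12) and $k\ge\lambda$, this gives $\sum_i\|\Pi\Psi_i\|_2\ge n\sqrt{kJ/2}$. It follows that $EB\ge\tau\Delta_0/\sqrt6$ and $EB^2\le2\tau^2\Delta_0^2$. Since $\tau\Delta_0\le1$, the Paley–Zygmund inequality yields an absolute $c_3\in(0,1)$ with
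$$
E\,\omega(B/\sqrt2)\ge c_3\tau\Delta_0. \tag{A.14}
$$

The data reveal little about $v$. Since $Y=F+U$ and $U$ is normal with covariance at least the identity, (A.13) bounds the mutual information of $v$ and $Y$ by $\lambda\tau^2k/2$. Let $w=P_V\widehat G/\|P_V\widehat G\|$, taking a fixed unit vector of $V$ when the denominator vanishes. For every fixed unit $w_0\in V$, comparison of even moments with the normal law gives $E\exp(l\langle v,w_0\rangle^2/4)\le\sqrt2$. The variational formula for relative entropy, used as in Russo and Zou (2016), then gives
$$
E\langle v,w\rangle^2\le\frac{2\lambda\tau^2k+2\log2}{l}\le\frac{4\lambda\tau^2k}{l}. \tag{A.15}
$$

Put $q=E\min(1,\|P_V\widehat G\|^2/\sqrt l)$. Apply Proposition 3 for each value of $v$ and average. Its first bound and (A.13) give
$$
q\le C\delta+2\lambda\tau^2\Delta_0 .
$$
Split according to whether $\|P_V\widehat G\|^2$ exceeds $\sqrt l$. By (A.15) and the Cauchy–Schwarz inequality,
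$$
E\min(1,|\langle v,\widehat G\rangle|)\le q+2(q\lambda\tau^2\Delta_0)^{1/2}\le2q+\lambda\tau^2\Delta_0 .
$$
The function $\omega$ is odd, and $|\omega(s)-\omega(t)|\le\min(1,|s-t|)$. The second bound in (A.6) and (A.14) therefore imply
$$
c_3\tau\Delta_0\le\delta+E\min(1,|\langle v,\widehat G\rangle|)\le C\delta+5\lambda\tau^2\Delta_0 .
$$
Take $\tau=c_3/(10\lambda)$. For large $J$, we obtain $\delta_{\rm gene}(X)\ge c\lambda^{-1}\min(1,\Delta)$ with probability at least $1-3/\lambda$. Since $\lambda$ is arbitrary, the lower bound follows.

Finally,
$$
\Delta^2\asymp\Big(\frac J{n^{2\alpha}}\Big)^{1/(2\alpha+1)}+\Big(\frac{n^2}{J^{2\alpha-1}}\Big)^{1/(2\alpha+1)},
$$
which tends to zero exactly under (4.6). This completes the proof.
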